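\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Tr}{\mathrm{Trunc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Optimal Oracle Complexity of\\ Hidden Convex-Concave Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-sum game is hidden convex-concave if each player's problem becomes convex after a change of variables. The change of variables is unknown and may depend on the opponent's strategy, as it does in Markov games. Known methods for such games need access to the hidden variables, need strong convexity, or converge much more slowly than methods for convex-concave games. We show that no loss in the rate is necessary when the changes of variables have Lipschitz Jacobians. Our Truncated Anchored Variance-Reduced Extragradient (TAVR-EG) method reaches duality gap $\epsilon$ at its last iterate with $\cO(\epsilon^{-1})$ exact gradients or $\cO(\epsilon^{-2})$ stochastic gradients. Both orders are optimal already for convex-concave games. As an application, we obtain a model-free policy gradient method with these rates for zero-sum Markov games with general utilities.
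\end{abstract}

\section{Introduction}
This paper concerns first-order methods for the zero-sum game
\begin{equation}\label{eq:game}
\min_{x\in X}\max_{y\in Y} f(x,y),
\end{equation}
where $X,Y$ are compact convex sets and $f$ is smooth. We do not assume that $f$ is convex in $x$ or concave in $y$. Instead, for every $y$ we assume a factorization
\begin{equation}\label{eq:hidden}
f(x,y)=\phi_y(c_y(x)),
\end{equation}
with $\phi_y$ convex and $c_y$ smooth and invertible, and likewise for $-f(x,\cdot)$. The algorithm sees only gradients of $f$. It must find a point $z=(x,y)$ with small duality gap
\[
\Gap(z):=\max_{y'\in Y}f(x,y')-\min_{x'\in X}f(x',y).
\]
The leading example is a Markov game, where $x,y$ are policies and $c_y(x)$ is the occupancy measure of the first player.

When the maps are identities, gap $\epsilon$ costs $\Theta(\epsilon^{-1})$ exact gradients and $\Theta(\epsilon^{-2})$ stochastic gradients \cite{nem,jnt,ox}. When there is only one player, hidden convexity is also well understood \cite{vpg,tsivr,fhh}. The extension to saddle-point problems is among the directions left open in \cite{fhh}. Polynomial bounds are known for Markov games \cite{dfg,kal}, but with larger exponents. To our knowledge, the following question has remained open: \emph{can the convex-concave rates be attained without knowing the hidden variables?}

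The usual tools do not apply. Averaging is valid only in the hidden variables. A quadratic regularizer in $x$ need not be convex in $c_y(x)$. Even the Minty condition, on which most nonmonotone extragradient analyses rest, can fail \cite{dfg}.

Our starting point is the TSIVR-PG method of Zhang, Ni, Yu, Szepesv\'ari and Wang \cite{tsivr} for single-agent reinforcement learning. They showed that hidden convexity halves the optimality gap within $\cO(\epsilon^{-1})$ truncated steps. Along these steps, a recursive estimator tracks the gradient with $\cO(\epsilon^{-1})$ samples per step, and the truncation keeps its importance weights bounded. In a game, such tracking has a second use. We show that the gradient field fails to be monotone only in proportion to the current first-order residual. An algorithm that keeps the residual small \emph{at every iterate} therefore sees an almost monotone problem. The recursive estimator makes this possible under noise.

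\textbf{Main results.} We prove the following.
\begin{itemize}
\item TAVR-EG finds a point with gap at most $\epsilon$ using $\cO(\epsilon^{-1})$ exact gradients (Theorem \ref{thm:exact}).
\item With a locally mean-squared smooth stochastic oracle, it uses $\cO(\epsilon^{-2})$ samples (Theorem \ref{thm:stoch}). Neither leading term has a factor $\log(1/\epsilon)$.
\item For zero-sum Markov games with general utilities, it gives a policy gradient method that needs $\cO(\epsilon^{-1})$ exact policy gradients or $\cO(\epsilon^{-2})$ trajectories (Corollary \ref{cor:mg}).
\end{itemize}

\textbf{Technical contribution.} The proof has two new ingredients.
\begin{itemize}
\item We regularize in the original variables with a weight proportional to the residual, rather than to the smoothness constant. The regularized game is not convex-concave, but it is strongly monotone between points of small residual. The iterates never leave this set.
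\item A potential function for the centers of the regularizers bounds both the residual and the number of times the centers move. The number of moves needed to halve the residual is independent of $\epsilon$.
\end{itemize}

\section{Related Works}
Hidden convexity was used for general-utility reinforcement learning in \cite{vpg}, and combined with variance reduction in \cite{tsivr}. A general theory of hidden convex minimization is given in \cite{fhh}, and functional constraints are treated in \cite{fhlw}. For unconstrained nonsmooth minimization, \cite{long} reports $\tilde\cO(\epsilon^{-2})$ stochastic subgradients when the hidden map has a Lipschitz Jacobian. If the maps do not depend on the opponent, then $\max_y f(\cdot,y)$ is itself a nonsmooth hidden convex function. However, each of its subgradients requires a best response.

Hidden convex-concave games were studied in \cite{vfp19,vfp21}, where gradient descent-ascent is shown to cycle in the hidden bilinear case. The methods of \cite{mlad,sakos,doraz} converge, but they use the hidden maps or their Jacobians. With gradients of $f$ alone, a linear rate is known under a two-sided Polyak--\L ojasiewicz condition \cite{ykh}, which corresponds to hidden \emph{strong} convexity. Doubly smoothed descent-ascent \cite{dsgda} needs $\cO(\epsilon^{-2\max\{2\vartheta,1\}})$ gradients under a one-sided Kurdyka--\L ojasiewicz condition with exponent $\vartheta<1$. This bound tends to $\epsilon^{-4}$ at $\vartheta=1$, the exponent that hidden concavity provides. These works do not assume smooth hidden maps, whereas we do.

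For zero-sum Markov games, independent policy gradient was shown in \cite{dfg} to need $\cO(\epsilon^{-12.5})$ episodes. With exact gradients, entropy regularization gives $\cO(\epsilon^{-3})$ iterations \cite{zdr}. Methods built on value functions reach $\tilde\cO(\epsilon^{-1})$ iterations \cite{cen}, but they rely on the Bellman equation. That equation is unavailable in convex Markov games \cite{gemp,bpv}, whose utilities are nonlinear in the occupancy measure. The work closest to ours is \cite{kal}, which proves the first polynomial guarantees for policy gradient in zero-sum convex Markov games by regularizing in the occupancy measure.

We borrow several tools. The recursive estimator is SARAH/Spider \cite{sarah,spider}, and estimators of this type were used for monotone inclusions in \cite{csgd}. The inner step is a variant of extragradient \cite{korp}, whose residual is known to decrease on monotone problems \cite{coz}. Moving centers, and potentials that combine several envelopes, appear in \cite{sgda,dsgda}. The saddle envelope is studied in \cite{grim}. In those works the regularization weight must exceed a global weak convexity constant.

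\section{Problem Formulation}
Let $Z=X\times Y$, let $\Pi$ be the Euclidean projection onto $Z$, and let $\cN_Z(z)$ be the normal cone of $Z$ at $z$. Define
\[
F(z):=\big(\nabla_xf(z),-\nabla_yf(z)\big),\qquad T(z):=F(z)+\cN_Z(z).
\]
We call any $q=(q_x,q_y)\in T(z)$ a \emph{residual} at $z$.

\begin{assumption}\label{as:smooth}
The function $f$ is continuously differentiable near $Z$, and $F$ is $L$-Lipschitz on $Z$.
\end{assumption}

\begin{assumption}\label{as:hidden}
There are $\nu,L_c,D_U>0$ such that, for every $y\in Y$, the factorization \eqref{eq:hidden} holds on $X$ with the following properties.
\begin{itemize}
\item[(i)] The set $c_y(X)$ is convex with diameter at most $D_U$, and $\phi_y$ is convex on it.
\item[(ii)] $\|c_y(x)-c_y(x')\|\ge\nu\|x-x'\|$ for all $x,x'\in X$.
\item[(iii)] The map $c_y$ is continuously differentiable near $X$, with an $L_c$-Lipschitz Jacobian on $X$.
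\end{itemize}
For every $x\in X$, the function $-f(x,\cdot)$ has such a factorization on $Y$.
\end{assumption}

Parts (i) and (ii) are the definition of hidden convexity in \cite{fhh}, with a bounded domain. Our bounds depend on
\[
D:=D_U/\nu,\qquad K:=\max\{L_c/\nu,\,1/D\},\qquad \kappa:=KD\ge1.
\]
Convex-concave games satisfy the assumption with $\kappa=1$. The following games are nonconvex-nonconcave in general.

\begin{example}[Reparameterized games]
Let $f(x,y)=\phi(c_1(x),c_2(y))$ with $\phi$ smooth and convex-concave. Assumption \ref{as:hidden} holds if $c_1,c_2$ are smooth, have convex images, and have Lipschitz inverses.
\end{example}

\begin{example}[Ratio games]
Let $f(x,y)=x^\top C_1y/x^\top C_2y$ on two simplices, where $C_2$ has positive entries. The map $c_y(x)=x/(x^\top C_2y)$ has image $\{u\ge0:u^\top C_2y=1\}$ and inverse $u\mapsto u/\|u\|_1$, and $f$ is linear in $u$. Here the map depends on the opponent. This class contains the counterexample to the Minty condition in \cite{dfg}.
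\end{example}

\begin{example}[Markov games with general utilities]
Here $f$ is a function of the occupancy measure that is convex for one player and concave for the other. Section \ref{sec:mg} verifies all our assumptions for these games.
\end{example}

\section{The TAVR-EG Algorithm}
\subsection{Local Gradient Estimation}
In policy optimization, a difference of gradients is estimated by importance sampling, which is reliable only between nearby policies \cite{tsivr}. We therefore ask for difference estimates only within a radius $\delta\in(0,\infty]$.

\begin{assumption}\label{as:oracle}
The following estimators are available. Each call uses fresh samples.
\begin{itemize}
\item[(i)] For $z\in Z$, $N$ samples give $\widehat F_N(z)$ with $\EE\|\widehat F_N(z)-F(z)\|^2\le\sigma^2/N$.
\item[(ii)] For $z,z'\in Z$ with $\|z'-z\|\le\delta$, $B$ samples give $\widehat\Delta_B(z,z')=F(z')-F(z)+\xi$ with
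\[
\EE\|\xi\|^2\le L^2\|z'-z\|^2/B,\qquad \|\EE\xi\|\le L\|z'-z\|/B.
\]
\end{itemize}
\end{assumption}

We enlarge $L$ if needed so that it serves in both assumptions. Unbiased gradients with bounded variance and mean-squared smoothness satisfy Assumption \ref{as:oracle} with $\delta=\infty$. The bias term accommodates nonlinear utilities. With exact gradients we take $\delta=\infty$, $\widehat F_N=F$ and $\widehat\Delta_B(z,z')=F(z')-F(z)$.

\subsection{The Algorithm}
The method runs in \emph{stages}, and each stage consists of \emph{epochs}. An epoch has an anchor $\bar z=(\bar x,\bar y)$ and a weight $\mu$. It approximately solves the game
\begin{equation}\label{eq:anchored}
\cL_{\bar z}(x,y):=f(x,y)+\frac\mu2\|x-\bar x\|^2-\frac\mu2\|y-\bar y\|^2.
\end{equation}

Let $\Tr(u):=u\min\{1,\delta/\|u\|\}$, with $\Tr(0)=0$. The epoch starts from $z_0\in Z$ and $n_0\in\cN_Z(z_0)$, and sets $g_0=\widehat F_N(z_0)$. For $k=0,\dots,m-1$ it computes
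\begin{equation}\label{eq:epoch}
\begin{aligned}
v_k&=g_k+n_k+\mu(z_k-\bar z), & w_k&=\Pi\big(z_k-\Tr(\eta v_k)\big),\\
h_k&=g_k+\widehat\Delta_B(z_k,w_k)+n_k+\mu(w_k-\bar z), & \tilde z_k&=z_k+\eta n_k-\Tr(\eta h_k),\\
z_{k+1}&=\Pi(\tilde z_k), & n_{k+1}&=(\tilde z_k-z_{k+1})/\eta,\\
g_{k+1}&=g_k+\widehat\Delta_B(z_k,z_{k+1}).
\end{aligned}
\end{equation}
It returns $(z_m,n_m)$. By construction $n_k\in\cN_Z(z_k)$, so
\[
q_k:=F(z_k)+n_k
\]
is a residual at $z_k$. Since $z_k=\Pi(z_k+\eta n_k)$, both $w_k$ and $z_{k+1}$ lie within $\delta$ of $z_k$. Thus every oracle call is admissible.

A stage is indexed by a level $r$, which bounds the residual at its start. Given the accuracy $\epsilon>0$ and the failure probability $p\in(0,1)$, its parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\mu=2^{21}K^2Dr,\qquad R=\frac{\mu}{40K},\qquad \theta=\frac{r^2}{160\mu D},\qquad\tau=\frac\theta8,\\
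\eta=\min\Big\{\frac1{2(L+\mu)},\frac\delta{4R}\Big\},\qquad
m=\Big\lceil\frac4{\eta\mu}\log\frac{4R}\tau\Big\rceil,\qquad
E=\Big\lfloor\frac{100\mu Dr}{\theta^2}\Big\rfloor+1,\\
p_r=\frac{p\,\epsilon}{4EDr},\qquad
N=1+\Big\lfloor\frac{64\sigma^2}{p_r\tau^2}\Big\rfloor,\qquad
B=\Big\lceil\frac{2^{24}mR^4}{p_r\tau^4}\Big\rceil.
\end{gathered}
\end{equation}
Direct substitution gives
\begin{equation}\label{eq:facts}
8\theta\le r\le R,\qquad 200\mu Dr\le R^2/4,\qquad R/\tau=\cO(\kappa^3),\qquad E=\cO(\kappa^6).
\end{equation}
In the last stage, $m$ and $B$ have order $\epsilon^{-1}$ and $N$ has order $\epsilon^{-2}$. This is the schedule of \cite{tsivr}.

\begin{framed}
\noindent\textbf{Algorithm 1: TAVR-EG}

\noindent\textbf{Input:} $z\in Z$, a bound $r_0\ge\|F(z)\|$, $\epsilon$ and $p$. Set $n=0$ and $r=r_0$.

\noindent\textbf{While} $r>\epsilon/(2D)$:
\begin{enumerate}
\item Compute the parameters \eqref{eq:par} and set $\bar z\leftarrow z$.
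\item Repeat at most $E$ times:
\begin{enumerate}
\item Run the epoch \eqref{eq:epoch} from $(z,n)$, and replace $(z,n)$ by its output. Write $z=(x,y)$ and $\hat q=\mu(\bar z-z)$.
\item If $\|\hat q_y\|>\theta$, set $\bar y\leftarrow y$. Otherwise, if $\|\hat q_x\|>r/4$, set $\bar x\leftarrow x$. If neither holds, go to step 3.
\end{enumerate}
\item Set $r\leftarrow r/2$.
\end{enumerate}
\textbf{Output:} $z$.
\end{framed}

The two anchors are treated asymmetrically. The anchor of the minimizer moves only when the maximizer is close to a best response.

\section{Sample Efficiency of TAVR-EG}
We first analyze one epoch and then one stage. Assumptions \ref{as:smooth} and \ref{as:hidden} hold throughout, and Assumption \ref{as:oracle} holds when gradients are sampled. The proofs are in the appendix.

\subsection{Convergence Towards Anchored Saddle Points}
Hidden convexity enters the analysis only through the next lemma.

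\begin{lemma}\label{lem:structure}
Let $z=(x,y)$ and $z'=(x',y')$ lie in $Z$, and let $q\in T(z)$ and $q'\in T(z')$.

\noindent\textbf{(i).} $f(x,y)-f(x',y)\le D\|q_x\|$ and $f(x,y')-f(x,y)\le D\|q_y\|$. Hence $\Gap(z)\le\sqrt2D\|q\|$.

\noindent\textbf{(ii).} We have
\begin{align*}
f(x',y)&\ge f(x,y)+\ip{q_x}{x'-x}-\tfrac K2\|q\|\,\|x'-x\|^2,\\
-f(x,y')&\ge-f(x,y)+\ip{q_y}{y'-y}-\tfrac K2\|q\|\,\|y'-y\|^2.
\end{align*}

\noindent\textbf{(iii).} $\ip{q'-q}{z'-z}\ge-\frac K2\big(\|q\|+\|q'\|\big)\|z'-z\|^2$.
\end{lemma}

Part (i) is the known gradient domination property. Parts (ii) and (iii) are the source of the faster rates. Call a pair $(z,q)$ with $q\in T(z)$ \emph{tame} if
\[
\|q\|\le\mu/(2K)=20R.
\]

\begin{lemma}\label{lem:tame}
Let $(z,q)$ and $(z',q')$ be tame, and put $\Delta=(q'+\mu z')-(q+\mu z)$. Then
\[
\ip{\Delta}{z'-z}\ge\tfrac\mu2\|z'-z\|^2\qquad\text{and}\qquad\|q'-q\|\le\|\Delta\|.
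\]
\end{lemma}

Call the anchor $\bar z$ \emph{regular} if there is a tame pair $(z^\circ,q^\circ)$ with $q^\circ=\mu(\bar z-z^\circ)$. This pair is unique by Lemma \ref{lem:tame}. A warm start guarantees that it exists and that one epoch approximates it.

\begin{lemma}\label{lem:epoch}
Suppose an epoch starts with
\begin{equation}\label{eq:warm}
\|q_0\|\le R\qquad\text{and}\qquad\|q_0+\mu(z_0-\bar z)\|\le R.
\end{equation}
Then $\bar z$ is regular. With conditional probability at least $1-p_r$, the vector $\hat q=\mu(\bar z-z_m)$ satisfies
\begin{equation}\label{eq:success}
\|q_m-\hat q\|\le\tau\qquad\text{and}\qquad\|q_m-q^\circ\|\le\tau.
\end{equation}
With exact gradients, \eqref{eq:success} always holds.
\end{lemma}

The proof compares the residuals of consecutive iterates. The estimation error that they share cancels, and only its increment remains. For a recursive estimator, this increment is proportional to the step length.

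\subsection{Convergence Towards Global Equilibrium}
Let $\Phi(x)=\max_{y\in Y}f(x,y)$ and $\Phi^*=\min_X\Phi$. For a regular anchor, define
\[
M(\bar z):=\cL_{\bar z}(z^\circ),\qquad
P(\bar x):=\min_{x\in X}\Big\{\Phi(x)+\frac\mu2\|x-\bar x\|^2\Big\},
\]
and the potential
\[
V(\bar z):=\big(P(\bar x)-M(\bar z)\big)+16\big(P(\bar x)-\Phi^*\big).
\]

\begin{lemma}\label{lem:envelope}
Let $\bar z\in Z$ be regular, with pair $(z^\circ,q^\circ)$.

\noindent\textbf{(i).} $\|q^\circ\|^2/(8\mu)\le V(\bar z)\le17\,\Gap(\bar z)$.

\noindent\textbf{(ii).} If $\bar z+d$ is also regular, then
\begin{align*}
M(\bar z+d)&\ge M(\bar z)+\ip{q^\circ_x}{d_x}-\ip{q^\circ_y}{d_y}-\tfrac\mu2\|d\|^2,\\
P(\bar x+d_x)&\le P(\bar x)+D\|q^\circ_y\|+\ip{q^\circ_x}{d_x}+\tfrac\mu2\|d_x\|^2.
\end{align*}
\end{lemma}

By part (ii), every move of the anchor decreases $V$. Part (i) then keeps the residual small, so the next epoch again has a warm start.

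\begin{lemma}\label{lem:stage}
Suppose a stage starts with $\|F(z)+n\|\le r$. With conditional probability at least $1-Ep_r$, it ends with $\|F(z)+n\|\le r/2$. With exact gradients, this always holds.
\end{lemma}

Summing over the stages gives the main results.

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{as:smooth} and \ref{as:hidden}, Algorithm 1 with exact gradients returns $z$ with $\Gap(z)\le\epsilon$. The number of gradient evaluations and projections is
\[
\cO\Big(\kappa^4\log(2\kappa)\,\frac{LD^2}{\epsilon}+\kappa^6\log(2\kappa)\log\Big(2+\frac{Dr_0}\epsilon\Big)\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:stoch}
Under Assumptions \ref{as:smooth}, \ref{as:hidden} and \ref{as:oracle}, Algorithm 1 returns $z$ with $\Gap(z)\le\epsilon$ with probability at least $1-p$. The number of samples is at most
\[
\frac{\poly(\kappa)}{p}\left(\frac{(\sigma^2+L^2D^2)D^2}{\epsilon^2}+\Big(1+\frac{D^2}{\delta^2}\Big)\frac{Dr_0}{\epsilon}\right),
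\]
where $\poly$ is a universal polynomial.
\end{theorem}

Both bounds are free of the dimension, and both are optimal in $\epsilon$. For exact gradients, every deterministic first-order method needs $\Omega(LD^2/\epsilon)$ calls on some convex-concave problem with bilinear coupling over high-dimensional Euclidean balls \cite{ox}.

For stochastic gradients, take $f=\pm3\epsilon x/D$ on $[-D/2,D/2]$ with additive Gaussian gradient noise of variance $\sigma^2$. Gradient differences vanish, and a point with gap at most $\epsilon$ reveals the sign. By Pinsker's inequality, success with probability $3/4$ needs at least $\sigma^2D^2/(36\epsilon^2)$ samples.

We do not claim optimality in $\kappa$ or $p$, and the numerical constants in \eqref{eq:par} are chosen only for ease of proof.

\section{Zero-Sum Markov Games with General Utilities}\label{sec:mg}
Consider a Markov game with $S$ states, at most $A$ actions per player, and discount factor $\gamma\in[1/2,1)$. Its initial distribution gives every state probability at least $\rho>0$. The variables $x(a|s)$ and $y(b|s)$ are the stationary policies themselves. Let
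\[
\lambda(z)(s,a,b)=\sum_{t\ge0}\gamma^t\,\mathbb P_z(s_t=s,a_t=a,b_t=b),\qquad f(z)=\Psi(\lambda(z)).
\]

\begin{assumption}\label{as:mg}
For fixed $y$, $f$ is a convex function of the marginal $\sum_b\lambda(\cdot,\cdot,b)$. For fixed $x$, it is a concave function of $\sum_a\lambda(\cdot,a,\cdot)$. The utility $\Psi$ is $C^4$ near $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le5/(1-\gamma)\}$, and its derivatives of orders one to four are bounded by $C_\Psi$ on $\Lambda$.
\end{assumption}

The first two conditions describe the zero-sum convex Markov games of \cite{gemp,kal}. A linear $\Psi$ gives an ordinary zero-sum Markov game.

For soft-max policies, a truncated step bounds the importance weights \cite{tsivr}. Near the boundary of the simplex this fails. We restore it with a defensive mixture \cite{hest,pacz}, and we use a random horizon as in \cite{kz}. Set
\[
\zeta=1-\gamma^{1/8},\qquad\delta=\zeta/(2A).
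\]
To sample at $z$, mix each policy with the uniform policy, giving the latter weight $\zeta$. Call the resulting policies $\tilde x,\tilde y$. Run them up to an independent time $H$ with $\mathbb P(H\ge t)=\gamma^{t/2}$. The expected length of this trajectory is at most $2/(1-\gamma)$. For $z'$ near $z$, define
\[
\omega_t(z')=\prod_{j=0}^t\frac{x'(a_j|s_j)\,y'(b_j|s_j)}{\tilde x(a_j|s_j)\,\tilde y(b_j|s_j)},\qquad
\widehat\lambda(z')=\sum_{t=0}^{H}\gamma^{t/2}\omega_t(z')\,\mathbf e_{s_ta_tb_t},
\]
where $\mathbf e_{sab}$ is a coordinate vector. Let $\bar\lambda(\cdot)$ be the average of $\widehat\lambda(\cdot)$ over a batch. Put $\hat f=\Psi\circ\bar\lambda$ and $\widehat F=(\nabla_x\hat f,-\nabla_y\hat f)$. The two estimators are $\widehat F(z)$ and $\widehat F(z')-\widehat F(z)$.

\begin{lemma}\label{lem:mg}
Under Assumption \ref{as:mg}, Assumptions \ref{as:smooth}, \ref{as:hidden} and \ref{as:oracle} hold with these estimators. The quantities $L,D,K,\sigma,1/\delta$ and $\max_Z\|F\|$ are bounded by a polynomial in $S,A,(1-\gamma)^{-1},\rho^{-1}$ and $C_\Psi$.
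\end{lemma}

Theorems \ref{thm:exact} and \ref{thm:stoch} now apply directly.

\begin{corollary}\label{cor:mg}
Let Assumption \ref{as:mg} hold and let $\epsilon\le1$. TAVR-EG finds stationary policies with duality gap at most $\epsilon$ using $\cO(\epsilon^{-1})$ exact policy gradients. From samples, it does so with probability at least $1-p$ using $\cO(p^{-1}\epsilon^{-2})$ trajectories. The constants are polynomial in $S,A,(1-\gamma)^{-1},\rho^{-1}$ and $C_\Psi$.
\end{corollary}

The method estimates neither the transition kernel nor a value function. Its importance weights involve both policies. The sampled version is therefore a self-play method, and does not follow the independent learning protocol of \cite{dfg}.

\appendix

\section{Proof of Lemma \ref{lem:structure}}
\begin{proof}
Write $c=c_y$, and let $J$ be its Jacobian at $x$. For $t\in(0,1]$, set
\[
x_t=c^{-1}\big((1-t)c(x)+tc(x')\big)\in X.
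\]
This is the comparison point used in \cite{vpg,tsivr}. Assumption \ref{as:hidden} gives
\[
\|x_t-x\|\le tD,\qquad f(x_t,y)-f(x,y)\le t\big(f(x',y)-f(x,y)\big).
\]
Let $d$ be a limit point of $(x_t-x)/t$ as $t\to0$. Then $\|d\|\le D$ and $Jd=c(x')-c(x)$. Every normal vector of $X$ at $x$ has a nonpositive inner product with $d$. Hence
\begin{equation}\label{eq:invex}
\ip{q_x}{d}\le\ip{\nabla_xf(z)}{d}\le f(x',y)-f(x,y).
\end{equation}
This proves the first inequality of (i).

For every $u$ parallel to the affine hull of $X$, we have $\|Ju\|\ge\nu\|u\|$. This follows from Assumption \ref{as:hidden}(ii) at relative interior points, and from continuity of the Jacobian at the other points. Therefore
\[
\|d-(x'-x)\|\le\frac1\nu\big\|c(x')-c(x)-J(x'-x)\big\|\le\frac K2\|x'-x\|^2.
\]
Together with \eqref{eq:invex}, this proves the first inequality of (ii). The same argument applied to $-f(x,\cdot)$ proves the second inequalities of (i) and (ii).

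Adding the two inequalities of (ii) gives
\[
f(x',y)-f(x,y')\ge\ip{q}{z'-z}-\tfrac K2\|q\|\,\|z'-z\|^2.
\]
Exchange $(z,q)$ with $(z',q')$ and add the two versions. The left-hand sides cancel, which proves (iii).
\end{proof}

\section{Proof of Lemma \ref{lem:tame}}
\begin{proof}
For tame pairs, Lemma \ref{lem:structure}(iii) gives $\ip{q'-q}{z'-z}\ge-\frac\mu2\|z'-z\|^2$. This is the first claim. The second follows from
\[
\|q'-q\|^2=\|\Delta\|^2-2\mu\ip{\Delta}{z'-z}+\mu^2\|z'-z\|^2\le\|\Delta\|^2.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:epoch}}
\begin{proof}
Let $G(z)=F(z)+\mu(z-\bar z)$. By \eqref{eq:par}, $G$ is $1/(2\eta)$-Lipschitz, and
\[
\eta\mu\le\tfrac12,\qquad\eta L\le\tfrac12,\qquad4\eta R\le\delta.
\]
Let $\xi_k$ and $\xi_k'$ be the errors of $\widehat\Delta_B(z_k,w_k)$ and $\widehat\Delta_B(z_k,z_{k+1})$. Define
\[
e_k=g_k-F(z_k),\qquad u_k=\frac{z_k-z_{k+1}}\eta,\qquad\tilde v_{k+1}=G(z_{k+1})+n_{k+1}+e_k.
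\]
Then $v_k=G(z_k)+n_k+e_k$, $e_{k+1}=e_k+\xi_k'$ and $v_{k+1}=\tilde v_{k+1}+\xi_k'$. Introduce the indicators
\[
I_k=\mathbf 1\{\|v_k\|\le2R\},\qquad I_k'=I_k\cdot\mathbf 1\{\|\xi_k\|\le R\}.
\]

\textbf{Step 1. Bounds for one iteration.}
We always have $\|w_k-z_k\|\le\eta\|v_k\|$. Suppose $I_k'=1$. Then
\[
\|h_k\|=\|v_k+G(w_k)-G(z_k)+\xi_k\|\le4R,
\]
so neither truncation is active. Since $z_k=\Pi(z_k+\eta n_k)$, we get $\|u_k\|\le\|h_k\|\le4R$. The update of $n_{k+1}$ gives
\[
u_k=h_k-n_k+n_{k+1}=G(w_k)+e_k+\xi_k+n_{k+1}.
\]
Moreover, $z_{k+1}=\Pi(z_k-\eta u_k)$ and $w_k=\Pi(z_k-\eta v_k)$, so $\|z_{k+1}-w_k\|\le\eta\|u_k-v_k\|$. It follows that
\begin{equation}\label{eq:eg}
\|\tilde v_{k+1}-u_k\|=\|G(z_{k+1})-G(w_k)-\xi_k\|\le\tfrac12\|u_k-v_k\|+\|\xi_k\|.
\end{equation}
In particular, $\|\tilde v_{k+1}\|\le8R$. Since $q_{k+1}-q_k=\tilde v_{k+1}-v_k+\eta\mu u_k$, we also have
\begin{equation}\label{eq:jump}
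\|q_{k+1}-q_k\|\le12R.
\end{equation}

\textbf{Step 2. Contraction between tame pairs.}
Suppose $I_k'=1$ and both $(z_k,q_k)$ and $(z_{k+1},q_{k+1})$ are tame. The error $e_k$ cancels in
\[
\tilde v_{k+1}-v_k=(q_{k+1}+\mu z_{k+1})-(q_k+\mu z_k).
\]
Lemma \ref{lem:tame} thus gives $2\ip{\tilde v_{k+1}-v_k}{u_k}\le-\eta\mu\|u_k\|^2$. Using \eqref{eq:eg},
\begin{align*}
\|\tilde v_{k+1}\|^2-\|v_k\|^2
&=2\ip{\tilde v_{k+1}-v_k}{u_k}+\|\tilde v_{k+1}-u_k\|^2-\|v_k-u_k\|^2\\
&\le-\eta\mu\|u_k\|^2-\tfrac12\|v_k-u_k\|^2+2\|\xi_k\|^2\\
&\le-\tfrac{\eta\mu}2\|v_k\|^2+2\|\xi_k\|^2.
\end{align*}
The last line uses $\eta\mu\le\frac12$ and $\|u\|^2+\|v-u\|^2\ge\frac12\|v\|^2$. With $\beta=\eta\mu/2$, we conclude that
\begin{equation}\label{eq:rec}
\|v_{k+1}\|^2\le(1-\beta)\|v_k\|^2+2\|\xi_k\|^2+\|\xi_k'\|^2+2\ip{\tilde v_{k+1}}{\xi_k'}.
\end{equation}

\textbf{Step 3. The good event.}
Consider the four events
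\begin{align*}
&\text{(a)}\ \ \|e_0\|\le\frac\tau4,
&&\text{(b)}\ \ \sum_{k<m}\big(2I_k\|\xi_k\|^2+I_k'\|\xi_k'\|^2\big)\le\frac{\tau^2}{16},\\
&\text{(c)}\ \ \max_{j\le m}\Big\|\sum_{k<j}I_k'\xi_k'\Big\|\le\frac\tau4,
&&\text{(d)}\ \ \max_{j\le m}\Big|\sum_{k<j}2I_k'\ip{\tilde v_{k+1}}{\xi_k'}\Big|\le\frac{\tau^2}{32}.
\end{align*}
The indicator $I_k$ is determined before $\xi_k$ is drawn. Both $I_k'$ and $\tilde v_{k+1}$ are determined before $\xi_k'$ is drawn. When the relevant indicator equals one, the corresponding step has length at most $4\eta R$. By Assumption \ref{as:oracle}, $I_k\xi_k$ and $I_k'\xi_k'$ therefore have conditional second moments at most $4R^2/B$. Their conditional means have norm at most $2R/B$.

By Markov's inequality, (a) fails with probability at most $16\sigma^2/(N\tau^2)$. Likewise, (b) fails with probability at most $192mR^2/(B\tau^2)$.

In (c), the conditional means contribute at most $2mR/B\le\tau/8$. In (d), they contribute at most $32mR^2/B\le\tau^2/64$. Apply Doob's inequality to the squared norms of the centered sums. The failure probabilities of (c) and (d) are at most
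\[
\frac{4mR^2/B}{(\tau/8)^2}\qquad\text{and}\qquad\frac{1024mR^4/B}{(\tau^2/64)^2}.
\]
By \eqref{eq:par} and $\tau\le R$, each of the four probabilities is at most $p_r/4$.

\textbf{Step 4. The iterates remain tame.}
Assume (a)--(d). We prove by induction on $j\le m$ that
\begin{equation}\label{eq:ind}
\|q_j\|\le5R,\qquad\|v_j\|^2\le(1-\beta)^j\|v_0\|^2+\tau^2/8.
\end{equation}
This holds for $j=0$. By \eqref{eq:warm} and (a), $\|v_0\|\le5R/4$. Thus the second inequality implies $\|v_j\|\le2R$.

Suppose \eqref{eq:ind} holds up to index $j<m$. For every $k\le j$ we have $I_k=1$, and then $I_k'=1$ by (b). By \eqref{eq:jump}, $\|q_{j+1}\|\le17R$. All pairs up to index $j+1$ are therefore tame, and \eqref{eq:rec} holds for every $k\le j$.

Unroll \eqref{eq:rec}. The squared errors contribute at most $\tau^2/16$ by (b). The weights $(1-\beta)^{j-k}$ increase in $k$ and are at most one. By summation by parts and (d), the inner products contribute at most $2\cdot\tau^2/32$. This proves the second inequality of \eqref{eq:ind} at $j+1$.

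By (a) and (c), $\|e_{j+1}\|\le\tau/2$. Hence
\[
\|q_{j+1}+\mu(z_{j+1}-\bar z)\|=\|v_{j+1}-e_{j+1}\|\le3R.
\]
Apply Lemma \ref{lem:tame} to the pairs with indices $0$ and $j+1$. With \eqref{eq:warm}, it gives $\|q_{j+1}-q_0\|\le4R$. So $\|q_{j+1}\|\le5R$, which completes the induction.

\textbf{Step 5. Conclusion.}
First consider the iteration with exact gradients, run indefinitely from the same start. Steps 1, 2 and 4 apply with zero errors. They show that $\|q_k\|\le5R$ for all $k$, and \eqref{eq:rec} gives $q_k+\mu(z_k-\bar z)\to0$. The set $Z$ is compact and $T$ has a closed graph. Any limit point of $(z_k,q_k)$ thus shows that $\bar z$ is regular.

Return to the actual epoch, on the event (a)--(d). The choice of $m$ gives
\[
(1-\beta)^m\|v_0\|^2\le\Big(\frac{\tau}{4R}\Big)^2\cdot2R^2=\frac{\tau^2}8.
\]
Hence $\|v_m\|\le\tau/2$ and $\|q_m-\hat q\|=\|v_m-e_m\|\le\tau$. Finally,
\[
(q_m+\mu z_m)-(q^\circ+\mu z^\circ)=q_m-\hat q,
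\]
so Lemma \ref{lem:tame} gives $\|q_m-q^\circ\|\le\tau$.
\end{proof}

\section{Proof of Lemma \ref{lem:envelope}}
\begin{proof}
Write $z^\circ=(x^\circ,y^\circ)$, $M=M(\bar z)$ and $P=P(\bar x)$. Apply Lemma \ref{lem:structure}(ii) at $(z^\circ,q^\circ)$, and expand the quadratics in \eqref{eq:anchored} around $z^\circ$. The linear terms cancel, and $\frac K2\|q^\circ\|\le\frac\mu4$. Thus, for all $x\in X$ and $y\in Y$,
\begin{equation}\label{eq:saddle}
\cL_{\bar z}(x,y^\circ)\ge M+\tfrac\mu4\|x-x^\circ\|^2,\qquad\cL_{\bar z}(x^\circ,y)\le M.
\end{equation}
In particular, $z^\circ$ is a global saddle point of $\cL_{\bar z}$.

\textbf{Proof of (i).} Let $x^P$ attain the minimum defining $P$. Since $\Phi(x^P)\ge f(x^P,y^\circ)$, \eqref{eq:saddle} gives
\begin{equation}\label{eq:PM}
P\ge\cL_{\bar z}(x^P,y^\circ)+\frac\mu2\|y^\circ-\bar y\|^2\ge M+\frac\mu4\|x^P-x^\circ\|^2+\frac{\|q^\circ_y\|^2}{2\mu}.
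\end{equation}
Also $\frac\mu2\|x^P-\bar x\|^2\le P-\Phi^*$. As $q^\circ_x=\mu(\bar x-x^\circ)$, we obtain
\begin{align*}
\|q^\circ\|^2&\le2\mu^2\|x^P-x^\circ\|^2+\|q^\circ_y\|^2+2\mu^2\|x^P-\bar x\|^2\\
&\le8\mu(P-M)+4\mu(P-\Phi^*)\le8\mu V(\bar z).
\end{align*}
For the upper bound, let $\underline f=\min_xf(x,\bar y)$. We have $P\le\Phi(\bar x)$ and $\Phi^*\ge\underline f$. By \eqref{eq:saddle}, $M\ge\cL_{\bar z}(x^\circ,\bar y)\ge\underline f$. Both $P-M$ and $P-\Phi^*$ are therefore at most $\Gap(\bar z)$.

\textbf{Proof of (ii).} Let $(x',y')$ be the saddle point associated with $\bar z+d$. Using \eqref{eq:saddle} first for $\bar z+d$ and then for $\bar z$,
\begin{align*}
M(\bar z+d)&\ge\cL_{\bar z+d}(x',y^\circ)\\
&=\cL_{\bar z}(x',y^\circ)+\mu\ip{\bar x-x'}{d_x}+\tfrac\mu2\|d_x\|^2-\ip{q^\circ_y}{d_y}-\tfrac\mu2\|d_y\|^2\\
&\ge M+\ip{q^\circ_x}{d_x}-\ip{q^\circ_y}{d_y}+\tfrac\mu2\|d_x\|^2-\tfrac\mu2\|d_y\|^2\\
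&\qquad+\tfrac\mu4\|x'-x^\circ\|^2-\mu\ip{x'-x^\circ}{d_x}.
\end{align*}
The last line is at least $-\mu\|d_x\|^2$, which proves the first inequality.

Lemma \ref{lem:structure}(i) gives $\Phi(x^\circ)\le f(z^\circ)+D\|q^\circ_y\|$. Hence
\begin{align*}
P(\bar x+d_x)&\le\Phi(x^\circ)+\tfrac\mu2\|x^\circ-\bar x-d_x\|^2\\
&\le f(z^\circ)+\tfrac\mu2\|x^\circ-\bar x\|^2+D\|q^\circ_y\|+\ip{q^\circ_x}{d_x}+\tfrac\mu2\|d_x\|^2.
\end{align*}
The first two terms sum to $M+\|q^\circ_y\|^2/(2\mu)$, which is at most $P$ by \eqref{eq:PM}.
\end{proof}

\section{Proof of Lemma \ref{lem:stage}}
\begin{proof}
Say that an epoch \emph{succeeds} if \eqref{eq:success} holds. We show that, as long as all earlier epochs of the stage have succeeded, the current epoch satisfies \eqref{eq:warm} and
\begin{equation}\label{eq:Vbound}
V(\bar z)\le25Dr.
\end{equation}
For the first epoch, $\bar z=z$ and $\|q_0\|\le r\le R$, so \eqref{eq:warm} holds. The anchor is regular by Lemma \ref{lem:epoch}. Lemmas \ref{lem:envelope}(i) and \ref{lem:structure}(i) give $V(\bar z)\le17\sqrt2Dr\le25Dr$.

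Now let an epoch with these properties succeed, with output $z$ and residual $q$. Lemma \ref{lem:envelope}(i), \eqref{eq:Vbound} and \eqref{eq:facts} give $\|q^\circ\|\le R/2$. By \eqref{eq:success},
\begin{equation}\label{eq:close}
\|\hat q-q^\circ\|\le2\tau=\theta/4.
\end{equation}
If the anchor moves by $d$, then $d=(0,-\hat q_y/\mu)$ or $d=(-\hat q_x/\mu,0)$. Consequently,
\[
\|q\|\le R/2+\tau\le R,\qquad\|q+\mu(z-\bar z-d)\|\le\tau+\|\hat q\|\le R/2+3\tau\le R.
\]
So \eqref{eq:warm} holds for the new anchor, which is therefore regular. We may now apply Lemma \ref{lem:envelope}(ii).

\textbf{Case 1: $\bar y$ moves.} Here $\|\hat q_y\|>\theta$, so \eqref{eq:close} gives $\ip{q^\circ_y}{\hat q_y}\ge\frac34\|\hat q_y\|^2$. Thus $M$ increases by at least $\|\hat q_y\|^2/(4\mu)$, while $P$ is unchanged. The potential decreases by at least $\theta^2/(4\mu)$.

\textbf{Case 2: $\bar x$ moves.} Put $Q=\|\hat q_x\|^2/\mu$, so that $Q>r^2/(16\mu)$. By \eqref{eq:close} and $\|\hat q_y\|\le\theta$,
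\[
-\tfrac54Q\le\ip{q^\circ_x}{d_x}\le-\tfrac34Q,\qquad D\|q^\circ_y\|\le\tfrac54D\theta=\frac{r^2}{128\mu}\le\frac Q8.
\]
Hence $P$ decreases by at least $Q/8$, and $M$ decreases by at most $2Q$. Since $V=17P-M-16\Phi^*$, the potential decreases by at least $Q/8\ge\theta^2/(4\mu)$.

In both cases \eqref{eq:Vbound} is preserved, which completes the induction. By Lemma \ref{lem:epoch} and a union bound over the first failing epoch, all epochs succeed with probability at least $1-Ep_r$.

On this event, $V\ge0$ implies that there are at most $100\mu Dr/\theta^2<E$ moves. The stage therefore ends with an epoch after which neither anchor moves. At that point,
\[
\|q\|\le\|\hat q_x\|+\|\hat q_y\|+\tau\le r/4+\theta+\tau\le r/2.\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:exact} and \ref{thm:stoch}}
\begin{proof}
The levels halve from stage to stage, and all of them exceed $\epsilon/(2D)$. Summing over the stages,
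\begin{equation}\label{eq:sums}
\sum_r\frac1r\le\frac{4D}\epsilon,\qquad\sum_rr\le2r_0.
\end{equation}
In particular, $\sum_rEp_r\le p$. By Lemma \ref{lem:stage}, the output has a residual of norm at most $\epsilon/(2D)$ with probability at least $1-p$. With exact gradients, this always holds. Lemma \ref{lem:structure}(i) then gives $\Gap(z)\le\epsilon$.

By \eqref{eq:par} and \eqref{eq:facts},
\[
m=\cO\Big(\Big(1+\frac{LD}{\kappa^2r}+\frac{D}{\kappa\delta}\Big)\log(2\kappa)\Big).
\]
With exact gradients, $\delta=\infty$ and a stage costs $\cO(Em)$ evaluations. There are $\cO(\log(2+Dr_0/\epsilon))$ stages, and $E=\cO(\kappa^6)$. Theorem \ref{thm:exact} follows from \eqref{eq:sums}.

With sampled gradients, $r/\tau=\cO(\kappa^2)$, and a stage uses at most
\[
E(N+2mB)\le\poly(\kappa)\,\frac{Dr}{p\,\epsilon}\Big(1+\frac{D^2}{\delta^2}+\frac{\sigma^2+L^2D^2}{r^2}\Big)
\]
samples. Summing with \eqref{eq:sums} proves Theorem \ref{thm:stoch}.
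\end{proof}

\section{Proof of Lemma \ref{lem:mg}}
\begin{proof}
Below, $C$ denotes a quantity bounded by a polynomial in $S,A,(1-\gamma)^{-1}$ and $C_\Psi$. Each term of the series defining $\lambda(z)$ is a polynomial in $z$. We use the same series to define $\lambda$ near $Z$.

\textbf{Step 1. The importance weights.} Fix $z\in Z$, and let $z'$ be any real vector with $\|z'-z\|\le2\delta$. Then
\[
|x'(a|s)|\le x(a|s)+\zeta/A\le\tilde x(a|s)/(1-\zeta),
\]
and the same holds for $y'$. Thus $\omega_t$ is a product of $2(t+1)$ linear functions of $z'$. Each has absolute value at most $\gamma^{-1/8}$ and gradient norm at most $A/\zeta$. It follows that
\[
\gamma^{t/2}\|\nabla^j\omega_t(z')\|\le\gamma^{(t-1)/4}\big(2(t+1)A/\zeta\big)^j,\qquad j=0,1,2.
\]
Since $\zeta\ge(1-\gamma)/8$, the sum of these bounds over $t$ is at most $C$. Hence
\[
W(z'):=\big(\widehat\lambda(z'),\nabla\widehat\lambda(z'),\nabla^2\widehat\lambda(z')\big)
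\]
is bounded by $C$ almost surely. If also $z'\in Z$, then $\widehat\lambda(z')\in\Lambda$, because $\gamma^{-1/4}/(1-\gamma^{1/4})\le5/(1-\gamma)$.

The behavior policies have full support, and $\mathbb P(H\ge t)=\gamma^{t/2}$. Therefore $\EE\widehat\lambda(z')=\lambda(z')$. By dominated convergence, $\EE W=(\lambda,\nabla\lambda,\nabla^2\lambda)$. In particular, the first two derivatives of $\lambda$ and of $f$ are bounded by $C$ on $Z$. This proves Assumption \ref{as:smooth} and the bound on $\max_Z\|F\|$.

\textbf{Step 2. The oracle.} Let $z'\in Z$ be within $\delta$ of $z$, and let $\overline W$ be the average of $B$ independent copies of $W(z')$. By the chain rule, there are maps $\Gamma_1,\Gamma_2$ such that
\[
\nabla^j\hat f(z')=\Gamma_j(\overline W),\qquad\nabla^jf(z')=\Gamma_j(\EE W),\qquad j=1,2.
\]
They involve only the first two derivatives of $\Psi$. Since $\Psi$ is $C^4$, the first two derivatives of $\Gamma_j$ are bounded by $C$ on the convex hull of the values of $W$.

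Now $\overline W-\EE W$ has mean zero and second moment at most $C/B$. Taylor expansions of orders one and two give
\[
\EE\|\Gamma_j(\overline W)-\Gamma_j(\EE W)\|^2\le C/B,\qquad\|\EE\Gamma_j(\overline W)-\Gamma_j(\EE W)\|\le C/B.
\]
The case $j=1$ proves Assumption \ref{as:oracle}(i). For part (ii), the error $\xi$ equals
\[
\int_0^1\big(\nabla^2\hat f-\nabla^2f\big)\big(z+t(z'-z)\big)\,(z'-z)\,dt
\]
up to the sign of its $y$-block. The case $j=2$ and Jensen's inequality give both required bounds.

\textbf{Step 3. Hidden convexity.} For fixed $y$, the first player faces a Markov decision process. Let $c_y(x)=\sum_b\lambda(x,y)(\cdot,\cdot,b)$ be its occupancy measure. The occupancy measures of stationary policies are exactly the nonnegative solutions of the linear flow equations \cite[Section 6.9]{put}. So $c_y(X)$ is a polytope, and its diameter is at most $2/(1-\gamma)$. The function $f$ is convex on it by Assumption \ref{as:mg}.

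For $u=c_y(x)$ we have $x(\cdot|s)=u(s,\cdot)/\|u(s,\cdot)\|_1$, and the denominator is at least $\rho$. With $u'=c_y(x')$, this yields
\[
\|x(\cdot|s)-x'(\cdot|s)\|_1\le\frac2\rho\|u(s,\cdot)-u'(s,\cdot)\|_1.
\]
Hence Assumption \ref{as:hidden}(ii) holds with $\nu=\rho/(2\sqrt A)$. Part (iii) holds with $L_c\le C$ by Step 1. The argument for the second player is identical.
\end{proof}

\end{document}
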